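# THE TOPOLOGY OF COMPLETELY POSITIVE FACTORIZATIONS AT AND BEYOND THE BARIOLI–BERMAN BOUND

Claude

*Autonomous unpublished manuscript*

Every completely positive matrix $A$ of rank $k\ge2$ can be written as $A=BB^T$ with a non-negative matrix $B$ having $k(k+1)/2-1$ columns. This paper studies the space of all such factors when $j\ge0$ further columns are admitted. We prove that this space is always $(j-1)$-connected, whether or not the order of the columns is taken into account. In particular, any two factors with $k(k+1)/2$ columns can be deformed into each other through exact non-negative factors. The result is sharp for every $k\ge3$ and every $j$. For unordered columns we also prove the converse: every $(j-1)$-connected finite complex is homotopy equivalent to such a space, for a suitable matrix of any sufficiently large rank. The homotopy types which occur as $A$ and $k$ vary are thereby determined for each $j$. The proofs rest on the topology of the sparse solutions of a linear program, and connecting paths are constructed by pivot steps.

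**Keywords:** completely positive matrices, cp-rank, space of factorizations, linear programming, connectivity, homotopy type

## 1. Introduction

A real $n\times n$ matrix $A$ is *completely positive* if, for some $m$, the set

$$F_m(A)=\{B\in\mathbb R_+^{n\times m} : BB^T=A\}$$

is non-empty. The least such $m$ is the *cp-rank* of $A$. We call the elements of $F_m(A)$ *factors*, and we allow them to have zero columns. Factors which differ only in the order of their columns are usually identified. This gives the orbit space $U_m(A)=F_m(A)/\mathfrak S_m$ under the symmetric group. Throughout, $\mathbf 1$ denotes a vector of ones and

$$k=\operatorname{rank}(A),\qquad N=\frac{k(k+1)}2 .$$

Completely positive matrices occur in combinatorics, statistics and optimization (Berman and Shaked-Monderer, 2003). Several numerical methods fix a generous number of columns and then search continuously for a factor (Groetzner and Dür, 2020; Lai and Yoshise, 2022). Besides asking how many columns guarantee that a factor exists, it is therefore natural to ask how many are needed to move freely among the factors.

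The existence question has a complete answer in terms of the rank. Hannah and Laffey (1983) bounded the cp-rank by $N$, and Barioli and Berman (2003) obtained the sharp bound $N-1$ for $k\ge2$. Li *et al.* (2004) made the latter result constructive. They reweight the columns of a known factor by linear programming, pivot a column of $A$ into the basis, and then distribute this column over the others. For lower bounds in terms of the order $n$, see (Bomze *et al.*, 2015; Lavi, 2026).

Less is known about the set of all factors. Shaked-Monderer (2020) studied their number, and Krone and Kubjas (2021) their rigidity when $m=k$. Spaces of shortest factorizations of other kinds were examined by Mond *et al.* (2003) and Fawzi *et al.* (2015), and Shitov (2016) proved a universality theorem for non-symmetric non-negative factorizations. In the theory of neural networks, Carathéodory's reduction is used to construct paths once the number of units reaches or exceeds a linear dimension (Venturi *et al.*, 2019; Nguyen, 2021). In our setting that reasoning gives path connectedness for $m\ge N+1$.

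Recall that a space is *$q$-connected*, $q\ge0$, if it is non-empty and path connected and its homotopy groups $\pi_1,\dots,\pi_q$ vanish. The term $(-1)$-connected means non-empty, and for $q\le-2$ no condition is imposed. We prove in Theorem 1 that

$$F_{N-1+j}(A)\ \text{ and }\ U_{N-1+j}(A)\ \text{ are }(j-1)\text{-connected},\qquad k\ge2,\ j\ge0 .$$

The case $j=0$ is the bound of Barioli and Berman. The case $j=1$ says that one more column connects all factors.

Theorem 2 shows that none of these statements can be improved when $k\ge3$. With $N-1$ columns there can even be an isolated factor without zero columns, although the cp-rank is only $k$. Theorem 3 shows that there is no other general restriction: *as $A$ ranges over the completely positive matrices of rank at least two, the homotopy types of $U_{N-1+j}(A)$ are exactly those of the $(j-1)$-connected finite complexes.*

The starting point is the last step of Li *et al.* (2004). After a modification, it absorbs an auxiliary column continuously, so that this column never has to be counted. Its weight becomes the slack variable of a linear program with only $N-1$ equations. Section 2 analyses the sparse solutions of such a program, and Section 3 lets the columns of the program vary. The converse results are proved in Section 4, and Section 5 contains two examples.

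## 2. First Step: Fixed Column Directions

A finite partially ordered set (poset) is identified with the simplicial complex of its chains, and $\simeq$ denotes homotopy equivalence. We use the following standard facts (Björner, 1995; Hatcher, 2002).

**(a)** Let polytopes $K_g$, possibly empty, be indexed by a finite poset with meets, and let $K_g\cap K_h=K_{g\wedge h}$. Then $\bigcup K_g\simeq\{g:K_g\neq\emptyset\}$. This follows from the nerve theorem, since the cover of the latter poset by its cones $\{h:h\le g\}$ has the same nerve as the cover by the $K_g$.

**(b)** If $f$ is an order-preserving map of a finite poset into itself and $f(g)\le g$ for all $g$, then the poset is homotopy equivalent to the image of $f$.

**(c)** The join of a $p$-connected and a $q$-connected complex is $(p+q+2)$-connected.

**(d)** If $Y'$ arises from a complex $Y$ by attaching a cone over a $q$-connected subcomplex, then $Y$ is $q$-connected if and only if $Y'$ is.

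We also need a result of Bárány *et al.* (1981) on deleted products of a simplex.

**(e)** For $1\le p\le m$, the surjective partial maps from an $m$-element set onto a $p$-element set, ordered by extension, form an $(m-p-1)$-connected poset.

Let $C\in\mathbb R^{d\times M}$ and $c\in\mathbb R^d\setminus\{0\}$, and assume that

$$P=\{\lambda\in\mathbb R_+^M : C\lambda=c,\ \mathbf 1^T\lambda\le1\} \tag{1}$$

is non-empty. For $S\subseteq\{1,\dots,M\}$, let $P_S$ consist of the points of $P$ whose support is contained in $S$. Call $S$ *feasible* if $P_S\ne\emptyset$. The feasible sets form a poset $\mathcal F$ under inclusion. It does not contain the empty set, and it is contractible because it has a greatest element. Let $\mathcal F_{<S}$ be the poset of feasible proper subsets of $S$.

The first lemma shows that the inequality $\mathbf 1^T\lambda\le1$ need not be counted as a constraint.

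**Lemma 1.** *For every feasible $S$, the poset $\mathcal F_{<S}$ is $(|S|-d-2)$-connected.*

*Proof.* By (a), this poset is homotopy equivalent to

$$Y=\{\lambda\in P_S:\lambda_i=0\text{ for some }i\in S\}.$$

Call the points of $P_S\setminus Y$ positive. If there is no positive point, then $Y=P_S$ is contractible. Assume that there is one.

The affine space $\Pi=\{\lambda\in\mathbb R^S:C\lambda=c\}$ has dimension $r\ge|S|-d$. Either $\mathbf 1^T\lambda$ is constant on $\Pi$, or a positive point can be perturbed within $\Pi$ so that $\mathbf 1^T\lambda<1$. In both cases $\dim P_S=r$. No coordinate in $S$ vanishes identically on $P_S$, so $Y$ lies in the relative boundary of $P_S$.

If $Y$ is the whole boundary, it is a sphere of dimension $r-1$ and hence $(r-2)$-connected. Otherwise $\mathbf 1^T\lambda$ is not constant on $\Pi$, and the remaining boundary points are the positive points with $\mathbf 1^T\lambda=1$. These form the relative interior of one facet. The boundary of a polytope with one open facet removed is a ball, so $Y$ is contractible. ∎

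For $m\ge d$ we consider two spaces of sparse solutions:

$$\begin{aligned}
L&=\{\lambda\in P: |\operatorname{supp}\lambda|\le m\},\\
T&=\{X\in\mathbb R_+^{M\times m}: X\mathbf 1\in P,\ \text{each column of }X\text{ has at most one non-zero entry}\}.
\end{aligned} \tag{2}$$

A point of $T$ distributes a solution over $m$ numbered positions, each of which holds at most one variable.

**Lemma 2.** *Both $L$ and $T$ are $(m-d-1)$-connected.*

*Proof.* Put $q=m-d-1$. By (a), $L$ is homotopy equivalent to the poset of feasible sets with at most $m$ elements. Add the remaining feasible sets one at a time, in order of increasing size. Adding $S$ attaches a cone over $\mathcal F_{<S}$, which is $q$-connected by Lemma 1 because $|S|\ge m+1$. The process ends with the contractible poset $\mathcal F$. By (d), $L$ is $q$-connected.

For $T$ we use a fibre argument in the manner of Quillen (1978), with the poset mapping cylinder as in (Barmak, 2011). For a partial map $g$ from $\{1,\dots,m\}$ to $\{1,\dots,M\}$, let

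$$T_g=\{X\in T: X_{il}=0\text{ unless }g(l)=i\}.$$

These polytopes cover $T$, and $T_g\ne\emptyset$ exactly when the image $\operatorname{im}g$ is feasible. By (a), $T\simeq\mathcal G$, where $\mathcal G$ is the poset of partial maps with feasible image.

Order the disjoint union $\mathcal F\sqcup\mathcal G$ by keeping both orders and declaring $S<g$ if $S\subseteq\operatorname{im}g$. Fact (b), applied to the map $g\mapsto\operatorname{im}g$, $S\mapsto S$, shows that this union is homotopy equivalent to $\mathcal F$. It is therefore contractible.

Build the union from $\mathcal G$ by adding the feasible sets in order of increasing size. Adding $S$ attaches a cone over the join

$$\mathcal F_{<S}*\mathcal G_S,\qquad \mathcal G_S=\{g:\operatorname{im}g\supseteq S\}.$$

If $|S|>m$, then $\mathcal G_S$ is empty and the join is $q$-connected by Lemma 1. If $|S|\le m$, restrict each $g\in\mathcal G_S$ to $g^{-1}(S)$. By (b) and (e), $\mathcal G_S$ is $(m-|S|-1)$-connected. By (c), the connectivity of the join is at least

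$$(|S|-d-2)+(m-|S|-1)+2=q .$$

Now (d) shows that $\mathcal G$ is $q$-connected. ∎

## 3. Lower Bounds on the Connectivity

Let $A$ be completely positive with $k\ge2$. After scaling we may assume that $\mathbf 1^TA\mathbf 1=1$. Put

$$a=A\mathbf 1,\qquad D=\{u\in\operatorname{range}(A):u\ge0,\ \mathbf 1^Tu=1\}.$$

Then $D$ is a polytope containing $a$. Every column of a factor has the form $\sqrt\lambda\,u$ with $\lambda\ge0$ and $u\in D$, and the weights $\lambda$ of the columns of a factor sum to one.

The next lemma adapts formula (19) of Li *et al.* (2004). We use the sum of the columns of $A$ in place of a single column, which ensures that the denominator never vanishes.

**Lemma 3.** *Let $G\in\mathbb R_+^{n\times m}$ satisfy $GG^T=A-\tau aa^T$ with $\tau\ge0$. Then $\tau<1$, and*

$$\rho(G)=G+\alpha\,a\mathbf 1^TG,\qquad \alpha=\frac1{\sqrt{1-\tau}}-1, \tag{3}$$

*belongs to $F_m(A)$. The map $\rho$ is continuous, commutes with column permutations, and is the identity on $F_m(A)$.*

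*Proof.* We have $\|G^T\mathbf 1\|^2=1-\tau$. If this number were zero, then $G=0$ and $A=aa^T$, contrary to $k\ge2$. Thus $\alpha$ is a non-negative continuous function of $G$, and $\rho(G)\ge0$. Since $GG^T\mathbf 1=(1-\tau)a$,

$$\rho(G)\rho(G)^T=GG^T+(1-\tau)(2\alpha+\alpha^2)\,aa^T=GG^T+\tau aa^T=A .$$

The remaining assertions are immediate from (3). ∎

When the column directions vary, the rank of the linear program may drop and its solution set may jump. This is handled by the following special case of the theorem of Smale (1957).

**(f)** A continuous semialgebraic surjection between compact semialgebraic sets, all of whose fibres are $q$-connected ($q\ge0$), induces a bijection of path components and isomorphisms of $\pi_1,\dots,\pi_q$.

The local hypotheses of Smale's theorem hold because compact semialgebraic sets are triangulable (Bochnak *et al.*, 1998). Fact (f) also applies to orbit spaces under coordinate permutations, since generators of the ring of invariants embed these as semialgebraic sets.

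**Theorem 1.** *Let $A$ be completely positive of rank $k\ge2$, and let $m=N-1+j$ with $j\ge0$. Then $F_m(A)$ and $U_m(A)$ are $(j-1)$-connected.*

*Proof.* Fix one factor of $A$, of any length $p$, with column directions $v_1,\dots,v_p\in D$. For $u=(u_1,\dots,u_m)\in D^m$ put $u_{m+i}=v_i$ and $M=m+p$. Let $P(u)$ be the set of solutions of

$$\sum_{i=1}^M\lambda_i\,(u_iu_i^T-aa^T)=A-aa^T,\qquad\lambda\ge0,\qquad\mathbf 1^T\lambda\le1 . \tag{4}$$

The fixed factor shows that $P(u)\neq\emptyset$. The coefficient matrices and the non-zero right-hand side lie in the space of symmetric matrices $Z$ with $\operatorname{range}(Z)\subseteq\operatorname{range}(A)$ and $\mathbf 1^TZ\mathbf 1=0$. This space has dimension $N-1$. Hence (4) has the form (1) with $d=N-1$, and by Lemma 2 the associated spaces $L(u)$ and $T(u)$ are $(j-1)$-connected. Moreover, every solution satisfies

$$\sum_{i=1}^M\lambda_iu_iu_i^T=A-\tau aa^T,\qquad\tau=1-\mathbf 1^T\lambda\ge0 . \tag{5}$$

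*Ordered columns.* Consider the compact semialgebraic set

$$E=\{(u,X):u\in D^m,\ X\in T(u)\}.$$

Let $\sqrt X$ denote the entrywise square root. Each column of $X$ has at most one non-zero entry, so $\sqrt X\sqrt X^T=\operatorname{diag}(X\mathbf 1)$. By (5) and Lemma 3,

$$r(u,X)=\rho\big([u_1,\dots,u_M]\sqrt X\big)$$

defines a continuous map $r:E\to F_m(A)$. Since $E\ne\emptyset$, this settles the case $j=0$. From now on let $j\ge1$. The projection of $E$ onto the convex set $D^m$ has the fibres $T(u)$, so $E$ is $(j-1)$-connected by (f).

Now put

$$\widetilde F=\Big\{(u,\lambda)\in D^m\times\mathbb R_+^m:\sum_{i=1}^m\lambda_iu_iu_i^T=A\Big\},$$

and define $\beta:\widetilde F\to F_m(A)$ by $\beta(u,\lambda)=[\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_m}u_m]$. The fibre over a factor with $z$ zero columns is a copy of $D^z$. By (f), $\beta$ induces a bijection of components and isomorphisms of all homotopy groups. On the other hand, $\beta$ factors through $E$:

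$$\beta(u,\lambda)=r\left(u,\begin{bmatrix}\operatorname{diag}(\lambda)\\0\end{bmatrix}\right).$$

Consequently $F_m(A)$ is $(j-1)$-connected.

*Unordered columns.* Let $E'=\{(u,\lambda):u\in D^m,\ \lambda\in L(u)\}$. The group $\mathfrak S_m$ acts on it by permuting $u_1,\dots,u_m$ and $\lambda_1,\dots,\lambda_m$ simultaneously. Consider the projection

$$E'/\mathfrak S_m\to D^m/\mathfrak S_m .$$

Its target contracts linearly to the orbit of $(a,\dots,a)$.

To describe the fibre over the orbit of $u$, divide $\{1,\dots,m\}$ into classes according to the value of $u_i$. The fibre is homeomorphic to the set of those $\lambda\in L(u)$ which are non-increasing within each class. Move the total weight of each class linearly to its first index. This preserves (4) and the ordering, and it does not enlarge the support. It is a deformation retraction onto the space $L$ of the program in which the other indices of each class are deleted. By Lemma 2, the fibre is $(j-1)$-connected. By (f), so is $E'/\mathfrak S_m$.

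For $(u,\lambda)\in E'$, collect the non-zero vectors $\sqrt{\lambda_i}u_i$, pad them with zeros to $m$ columns, and apply $\rho$. This defines an invariant map $E'\to U_m(A)$. It is continuous on each of the finitely many closed sets $\{\operatorname{supp}\lambda\subseteq S\}$ with $|S|=m$, and hence on $E'$.

The map $\widetilde F/\mathfrak S_m\to U_m(A)$ induced by $\beta$ thus factors through $E'/\mathfrak S_m$. Its fibres $D^z/\mathfrak S_z$ are contractible, and we conclude as in the ordered case. ∎

The theorem carries over to approximate factorization.

**Corollary 1.** *Let $n\ge2$ and $m\ge n(n+1)/2$. If $\mathcal A$ is a non-empty compact convex semialgebraic set of $n\times n$ completely positive matrices, then $\{B\in\mathbb R_+^{n\times m}:BB^T\in\mathcal A\}$ is $(m-n(n+1)/2)$-connected. In particular, for any $n\times n$ matrix $Y$, this holds for every non-empty set $\{B\ge0:\|Y-BB^T\|_F\le\gamma\}$.*

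*Proof.* Apply (f) to $B\mapsto BB^T$. The fibres over matrices of rank at least two are covered by Theorem 1. Over a matrix of rank one, the fibre is the non-negative part of a sphere, and over zero it is a point. Both are contractible. For the last assertion, intersect a ball with the cone of completely positive matrices, which is closed, convex and semialgebraic. ∎

For $m\ge N$, a path between two given factors can be read off from a single linear program. The procedure is listed in Fig. 1.

> **input:** $B_1,B_2\in F_m(A)$, where $k\ge2$, $m\ge N$ and $\mathbf 1^TA\mathbf 1=1$
>
> 1. List the directions $u_i$ of the non-zero columns of both factors, and form the system $\sum\lambda_iu_iu_i^T+\tau aa^T=A$, $(\lambda,\tau)\ge0$.
> 2. From each of the two given solutions, move along a segment to a vertex without enlarging the support.
> 3. From both vertices, follow edges on which $\tau$ increases until $\tau$ is maximal.
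> 4. Join the two optimal vertices by edges of the optimal face.
> 5. Along this path, keep each vector $\sqrt{\lambda_i}u_i$ in one column while $\lambda_i>0$, and apply (3).
> 6. At an optimal vertex, reconcile the two column orders by moves $(b,0)\mapsto(b\cos t,\,b\sin t)$, $0\le t\le\pi/2$.

Fig. 1. Construction of a path between two factors.

To justify it, note that the system has at most $N$ independent equations. A vertex therefore has at most $N$ positive variables, and an edge at most $N+1$. Suppose that the maximum of $\tau$ is positive. Then $\tau>0$ inside every edge used in Steps 3 and 4, so at most $N$ columns are needed there. At an optimal vertex at most $N-1$ are needed, which provides the zero column for Step 6.

If the maximum of $\tau$ is zero, then $aa^T$ is not in the span of the $u_iu_i^T$. Otherwise the midpoint of the two given solutions, at which all $\lambda_i$ are positive, could be perturbed to a solution with $\tau>0$. The span thus has dimension at most $N-1$, and the same counts hold.

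## 4. Sharpness and Classification

We confine the columns of all factors to the zeros of a quadratic form, a device familiar from lower bounds on the cp-rank (cf. Bomze *et al.*, 2015). Call $z\in\mathbb R^k$ *spherical* if $z=(1,y)$ with $\|y\|=1$, and put $J=\operatorname{diag}(1,-1,\dots,-1)$.

Comparing the values at $(1,y)$ and $(1,-y)$ shows that a quadratic form vanishing on all spherical vectors is a multiple of $J$. Their outer products $zz^T$ therefore span a space of dimension $N-1$. If the outer products of some spherical vectors span this space, then the vectors themselves span $\mathbb R^k$, because $J$ does not have rank one.

Let $z_1,\dots,z_s$ be distinct spherical vectors, and let $w^0\ge0$ be such that $W=\sum w_i^0z_iz_i^T$ is non-singular. Choose a matrix $H$ for which $\{v:Hv\ge0\}$ is the cone generated by the $z_i$, and define

$$A=HWH^T,\qquad Q=\Big\{w\in\mathbb R_+^s:\sum w_iz_iz_i^T=W\Big\}. \tag{6}$$

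The set $Q$ is a polytope, since the upper left entry fixes $\sum w_i$.

**Lemma 4.** *The matrix $A$ in (6) is completely positive of rank $k$. Every column of a factor of $A$ is a non-negative multiple of some $Hz_i$, and*

$$U_m(A)\simeq\{w\in Q:|\operatorname{supp}w|\le m\}.$$

*Proof.* The cone is pointed, so $H$ has rank $k$. Together with $Hz_i\ge0$, this gives the first assertion. Every factor has the form $HV$, where $VV^T=W$ and the columns $v_l$ of $V$ lie in the cone.

We have $z_i^TJz_i=0$, and $z_i^TJz_{i'}>0$ for $i\ne i'$. Hence $v^TJv\ge0$ on the cone, with equality only on the rays of the $z_i$. Since

$$\sum_l v_l^TJv_l=\operatorname{trace}(JW)=0,$$

every $v_l$ lies on one of these rays.

List the columns on the $i$-th ray as $\sqrt{x_{il}}\,Hz_i$, with $x_{i1}\ge\dots\ge x_{im}\ge0$. This identifies $U_m(A)$ with the space of such arrays $(x_{il})$ having at most $m$ non-zero entries and their vector of row sums in $Q$. Moving the sum of each row linearly to its first entry is a deformation retraction onto the stated set. ∎

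**Theorem 2.** *Let $k\ge3$.*

*(i) For every $j\ge0$ there is a completely positive matrix $A$ of rank $k$ such that $U_{N-1+j}(A)$ is homotopy equivalent to the $j$-sphere. Neither $U_{N-1+j}(A)$ nor $F_{N-1+j}(A)$ is $j$-connected.*

*(ii) There is a matrix $A$ with rank and cp-rank equal to $k$ such that $F_{N-1}(A)$ has an isolated point without zero columns.*

*Proof.* (i) Choose $N+j$ distinct spherical vectors whose outer products span a space of dimension $N-1$, and take $w^0=\mathbf 1$. Then $Q$ has dimension $j+1$. Its points with at most $N-1+j$ non-zero coordinates form its relative boundary, so Lemma 4 gives the first claim. The projection onto the orbit space of a finite group is surjective on rational homology (Bredon, 1972, Ch. III). Hence $F_{N-1+j}(A)$ has non-zero reduced homology in degree $j$, and it is not $j$-connected.

(ii) Choose spherical vectors $z_1,\dots,z_{N-1}$ with independent outer products, and let $W=\sum z_iz_i^T$. The symmetric matrix $W^{1/2}JW^{1/2}$ has trace zero, so it has zero diagonal in some orthonormal basis $o_1,\dots,o_k$. With suitable signs, the vectors $v_l=\pm W^{1/2}o_l$ are positive multiples of spherical vectors, and $\sum v_lv_l^T=W$.

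Add these spherical vectors to the list with weight zero, unless they are already present, and form (6). Then $H[v_1,\dots,v_k]$ is a factor with $k$ columns. The factor $H[z_1,\dots,z_{N-1}]$ is isolated: by Lemma 4 the columns of a nearby factor lie on the same rays, and independence determines their lengths. ∎

**Remark.** The number of columns in Corollary 1 is asymptotically optimal as well. For $n\ge4$ let $t=\lfloor\sqrt n\rfloor$. The product of $t$ regular simplices with $t$ vertices each is inscribed in a sphere and has $t^2\le n$ facets. Use its vertices in (6), padding $H$ with zero rows to $n$ rows. Give weight one to a maximal subfamily with independent outer products, of size $m$ say, and weight zero to the rest.

As above, the resulting factor is isolated. A column permutation gives another factor, so $F_m(A)$ is disconnected. Now choose $t-1$ barycentric coordinates in each simplex. The products of two such coordinates from different simplices are independent functions on the vertices. Hence

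$$m\ge\binom t2(t-1)^2=\frac{n^2}2-O(n^{3/2}).$$

We turn to the classification. For a simplicial complex $\Delta$, let $\Delta[j]$ be obtained by adding all sets of at most $j+1$ of its vertices as faces.

**Lemma 5.** *Let $\Delta$ be a non-empty finite simplicial complex. For every sufficiently large $k$ there is a completely positive matrix $A$ of rank $k$ such that $U_{N-1+j}(A)\simeq\Delta[j]$ for all $j\ge0$.*

*Proof.* Let the vertices be $1,\dots,p$. To each $x\in\mathbb R^p$ with $\mathbf 1^Tx=1$ assign a vector $\lambda(x)\in\mathbb R^M$. Its coordinates are $x_1,\dots,x_p$ and, for every maximal face $\sigma$ of $\Delta$, $p$ copies of $\sum_{i\notin\sigma}x_i$. These vectors form an affine space $\Pi$ of dimension $p-1$. Its non-negative part is a copy of the standard simplex and lies in $[0,1]^M$.

Let $x\ge0$ have support $S$. If $S\in\Delta$, then $\lambda(x)$ has at least $p$ zeros. Otherwise it has exactly $p-|S|$ zeros. Therefore

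$$S\in\Delta[j]\iff\lambda(x)\text{ has at least }p-1-j\text{ zeros}. \tag{7}$$

Choose an $M\times M$ matrix $C$ whose kernel is the direction space of $\Pi$, scaled so that its columns satisfy $\|c_i\|<1$. No $c_i$ is zero, because $\Pi\cap\mathbb R_+^M$ is bounded and non-empty. Put $y_i=(1-\|c_i\|^2)^{1/2}$. For $k\ge2M+1$ consider the $4M$ distinct spherical vectors

$$z_{i\varepsilon\delta}=(1,\ \varepsilon c_i,\ \delta y_ie_i,\ 0),\qquad 1\le i\le M,\quad\varepsilon,\delta=\pm1,$$

where $e_i$ is the $i$-th unit vector of $\mathbb R^M$.

We determine all relations $\sum\omega_{i\varepsilon\delta}\,z_{i\varepsilon\delta}z_{i\varepsilon\delta}^T=0$. The row belonging to $e_i$ yields

$$\sum_{\varepsilon,\delta}\delta\,\omega_{i\varepsilon\delta}=\sum_{\varepsilon,\delta}\varepsilon\delta\,\omega_{i\varepsilon\delta}=\sum_{\varepsilon,\delta}\omega_{i\varepsilon\delta}=0 .$$

Thus $\omega_{i\varepsilon\delta}=\varepsilon\mu_i$ for some $\mu\in\mathbb R^M$. For coefficients of this form, all entries cancel except for the block $4C\mu$ in the first column and its transpose in the first row. The relations therefore correspond exactly to the vectors $\mu\in\ker C$.

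Append further spherical vectors, each raising the dimension of the span of the outer products by one, until this dimension is $N-1$. This creates no new relation, so the list has $(N-1)+(p-1)$ members. Fix $\lambda^0\in\Pi\cap\mathbb R_+^M$. Give $z_{i++}$ the weight $\lambda_i^0$ and every other vector the weight $2$. The list spans $\mathbb R^k$, and $z_{i++}=z_{i+-}+z_{i-+}-z_{i--}$. Hence the vectors of positive weight span $\mathbb R^k$, and $W$ is non-singular.

At a point of $Q$, the weights of the $z_{i++}$ form a vector $\lambda=\lambda^0+\mu\in\Pi\cap\mathbb R_+^M$. Conversely, every such $\lambda$ has $|\mu_i|\le1$, so it defines a point of $Q$ at which all other weights are at least one. Thus $Q$ is a copy of the standard simplex, and the number of non-zero weights at the point given by $\lambda$ is

$$(N-1)+(p-1)-\#\{i:\lambda_i=0\}.$$

The assertion follows from (7) and Lemma 4. ∎

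The last ingredient is purely topological. It may well be known, and we include a proof for completeness.

**Lemma 6.** *For $j\ge0$, every $(j-1)$-connected finite simplicial complex $Y$ is homotopy equivalent to a finite simplicial complex $\Delta$ with $\Delta=\Delta[j]$.*

*Proof.* The case $j=0$ is trivial. Let $j\ge1$. Call a pair $\Lambda\subseteq\Gamma$ of non-empty finite simplicial complexes *admissible* if $\Lambda$ contains all simplices of $\Gamma$ of dimension less than $j$.

It suffices to find an admissible pair with $\Gamma/\Lambda\simeq Y$. Indeed, add to both complexes every simplex of dimension at most $j$ on the vertices of $\Gamma$ which is missing from $\Gamma$. This leaves the quotient unchanged. Attaching a cone over $\Lambda$ then gives a complex $\Delta\simeq\Gamma/\Lambda$ with $\Delta=\Delta[j]$.

For $j=1$, take $\Gamma=Y$ and a spanning tree $\Lambda$. For $j\ge2$, begin with $\Gamma=Y$ and its $(j-1)$-skeleton $\Lambda$. The inclusion of $\Lambda$ in $Y$ is null-homotopic, so $\Gamma/\Lambda$ is homotopy equivalent to the wedge of $Y$ and the suspension of $\Lambda$. This suspension is $(j-1)$-connected and has dimension at most $j$, so it is homotopy equivalent to a finite wedge of $j$-spheres. Attaching a $(j+1)$-cell along each of them recovers $Y$ up to homotopy. It remains to show that the attachment of such a cell can be realized by an admissible pair.

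Let $(\Gamma,\Lambda)$ be admissible, and let $\gamma\in\pi_j(\Gamma/\Lambda)$ be non-zero. The $j$-skeleton of $\Gamma/\Lambda$ is a wedge of spheres. Hence $\gamma=[\sigma_1]+\dots+[\sigma_r]$ for some oriented $j$-simplices $\sigma_i$ not in $\Lambda$, with repetitions allowed.

Let $\Theta$ be the complex on $\{1,\dots,R\}$ whose maximal faces are the sets of $j+2$ consecutive integers. It is a $(j+1)$-ball, and all its simplices of dimension less than $j$ lie on its boundary. The sets $\{t,t+2,\dots,t+j+1\}$ are boundary $j$-simplices. For large $R$ we can choose $r$ of them, $\theta_1,\dots,\theta_r$, such that no edge path of length at most two joins two different ones.

Glue each $\theta_i$, with its boundary orientation, to $\sigma_i$ by an orientation-preserving bijection of vertices. The distance condition ensures that the result $\Gamma'$ is a simplicial complex. Let $\Lambda'$ be the union of $\Lambda$ and the image of $\partial\Theta$ with the open simplices $\theta_i$ removed. Then $(\Gamma',\Lambda')$ is admissible. The space $\Gamma'/\Lambda'$ arises from $\Gamma/\Lambda$ by attaching the cell $\Theta$, and the attaching map sends each $\theta_i$ onto $\sigma_i$ and the rest of $\partial\Theta$ to the base point. It therefore represents $\gamma$. ∎

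**Theorem 3.** *Let $j\ge0$. For a topological space $Y$ the following statements are equivalent:*

*(i) $Y\simeq U_{k(k+1)/2-1+j}(A)$ for some completely positive matrix $A$ of some rank $k\ge2$.*

*(ii) Such a matrix $A$ exists in every sufficiently large rank $k$.*

*(iii) $Y$ is homotopy equivalent to a $(j-1)$-connected finite simplicial complex.*

*Proof.* Theorem 1 and triangulability show that (i) implies (iii). Lemmas 6 and 5 show that (iii) implies (ii), which in turn implies (i). ∎

For example, every finitely presented group is the fundamental group of some $U_N(A)$, whereas $U_{N+1}(A)$ is always simply connected.

The matrices constructed above are special, but their topology persists on open sets.

**Corollary 2.** *Let $Y$ be a $(j-1)$-connected finite simplicial complex, $j\ge0$. Let $k$ be sufficiently large, or let $k\ge3$ if $Y$ is the $j$-sphere. For some $n$, the manifold of $n\times n$ positive semidefinite matrices of rank $k$ contains a non-empty open set of completely positive matrices $A'$ for which $U_{N-1+j}(A')$ has a retract homotopy equivalent to $Y$.*

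*Proof.* Take $A$ from Theorem 3 or Theorem 2, put $m=N-1+j$, and write $A=HH^T$ with $H\in\mathbb R^{n\times k}$. Then $U_m(A)$ is homeomorphic to the subset $Z(H)$ of

$$\{V\in\mathbb R^{k\times m}:VV^T=I\}/\mathfrak S_m$$

defined by $HV\ge0$. Being compact and semialgebraic, $Z(H)$ is a retract of a neighbourhood. By compactness, this neighbourhood contains $Z(H')$ for all $H'$ close to $H$.

Require in addition that $H'v>0$ for every non-zero $v$ with $Hv\ge0$. This is an open condition, and it is satisfied by $H'=(I+\varepsilon\mathbf 1\mathbf 1^T)H$ for all $\varepsilon>0$. It implies $Z(H)\subseteq Z(H')$, so $Z(H)$ is a retract of $Z(H')$. Finally, the map $H'\mapsto H'H'^T$ from matrices of full column rank to the stated manifold is open. ∎

## 5. Illustrative Examples

Both examples have $k=3$ and $N=6$. The first uses the data of Li *et al.* (2004):

$$A=\begin{bmatrix}4&3&4\\3&7&7\\4&7&12\end{bmatrix},\qquad
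[b_1,\dots,b_7]=\begin{bmatrix}1&0&0&1&0&1&1\\0&1&0&1&1&0&2\\0&0&1&0&1&1&3\end{bmatrix}.$$

We omit the normalization, so that $a=(11,17,23)^T$ and $\mathbf 1^TA\mathbf 1=51$. With $\lambda_7=x$, the solutions of $\sum\lambda_ib_ib_i^T+y\,aa^T=A$ are

$$\begin{aligned}
\lambda_1&=-3+4x+319y,&\lambda_2&=-3+4x+289y,&\lambda_3&=1+115y,\\
\lambda_4&=3-2x-187y,&\lambda_5&=7-6x-391y,&\lambda_6&=4-3x-253y .
\end{aligned}$$

The non-negative solutions form a pentagon in the $(x,y)$-plane with consecutive vertices

$$\left(\tfrac76,0\right),\quad\left(\tfrac35,\tfrac1{115}\right),\quad\left(0,\tfrac4{253}\right),\quad\left(0,\tfrac3{289}\right),\quad\left(\tfrac34,0\right).$$

The first and last vertices give factors of $A$ with six and five non-zero columns, respectively. The direct edge between them, on which $y=0$, needs all seven columns. On the other four edges the variables $\lambda_5,\lambda_6,\lambda_7,\lambda_2$ vanish in turn. If $G$ collects the remaining six vectors $\sqrt{\lambda_i}\,b_i$, then

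$$B=G+\frac{(1-51y)^{-1/2}-1}{51}\,a\mathbf 1^TG$$

describes a path in $U_6(A)$ between the two factors.

The second example shows that five columns do not suffice in general. Let

$$A=\begin{bmatrix}5&4&2&1&2&4\\4&5&4&2&1&2\\2&4&5&4&2&1\\1&2&4&5&4&2\\2&1&2&4&5&4\\4&2&1&2&4&5\end{bmatrix},\qquad
B=\begin{bmatrix}0&2&1\\0&1&2\\1&0&2\\2&0&1\\2&1&0\\1&2&0\end{bmatrix}.$$

Then $A=BB^T$, and a cyclic shift of the rows of $B$ by one place gives a second factor. This is construction (6) for the regular hexagon, the vectors $Hz_i$ being the cyclic shifts of $(0,0,1,2,2,1)^T$. The polytope $Q$ is the segment between $(1,0,1,0,1,0)$ and $(0,1,0,1,0,1)$. By Lemma 4, $U_m(A)$ has two components for $m=3,4,5$ and is contractible for $m\ge6$.

## 6. Conclusion

For rank $k\ge2$, the bound $k(k+1)/2-1$ on the cp-rank is the first member of a sequence of statements: each further column raises the guaranteed connectivity of the space of factors by one. For unordered factors and unrestricted rank, nothing else constrains the homotopy type.

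Three questions are not settled here. We have not classified the homotopy types occurring in one fixed rank. The number of columns which guarantees connectedness in a fixed order $n$ has been determined only up to $O(n^{3/2})$. Finally, we have given no polynomial bound on the number of pivot steps in Fig. 1.

## References

Bárány I., Shlosman S.B. and Szűcs A. (1981): *On a topological generalization of a theorem of Tverberg.* J. London Math. Soc. (2), Vol. 23, pp. 158–164.

Barioli F. and Berman A. (2003): *The maximal cp-rank of rank k completely positive matrices.* Linear Algebra Appl., Vol. 363, pp. 17–33.

Barmak J.A. (2011): *On Quillen's Theorem A for posets.* J. Combin. Theory Ser. A, Vol. 118, pp. 2445–2453.

Berman A. and Shaked-Monderer N. (2003): *Completely Positive Matrices.* Singapore: World Scientific.

Björner A. (1995): *Topological methods*, In: Handbook of Combinatorics. Amsterdam: Elsevier, pp. 1819–1872.

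Bochnak J., Coste M. and Roy M.-F. (1998): *Real Algebraic Geometry.* Berlin: Springer.

Bomze I.M., Schachinger W. and Ullrich R. (2015): *New lower bounds and asymptotics for the cp-rank.* SIAM J. Matrix Anal. Appl., Vol. 36, pp. 20–37.

Bredon G.E. (1972): *Introduction to Compact Transformation Groups.* New York: Academic Press.

Fawzi H., Gouveia J., Parrilo P.A., Robinson R.Z. and Thomas R.R. (2015): *Positive semidefinite rank.* Math. Program., Vol. 153, pp. 133–177.

Groetzner P. and Dür M. (2020): *A factorization method for completely positive matrices.* Linear Algebra Appl., Vol. 591, pp. 1–24.

Hannah J. and Laffey T.J. (1983): *Nonnegative factorization of completely positive matrices.* Linear Algebra Appl., Vol. 55, pp. 1–9.

Hatcher A. (2002): *Algebraic Topology.* Cambridge: Cambridge University Press.

Krone R. and Kubjas K. (2021): *Uniqueness of nonnegative matrix factorizations by rigidity theory.* SIAM J. Matrix Anal. Appl., Vol. 42, pp. 134–164.

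Lai Z. and Yoshise A. (2022): *Completely positive factorization by a Riemannian smoothing method.* Comput. Optim. Appl., Vol. 83, pp. 933–966.

Lavi Y. (2026): *A linear gap for the maximal cp-rank.* arXiv:2610.02289.

Li Y., Kummert A. and Frommer A. (2004): *A linear programming based analysis of the cp-rank of completely positive matrices.* Int. J. Appl. Math. Comput. Sci., Vol. 14, No. 1, pp. 25–31.

Mond D., Smith J. and van Straten D. (2003): *Stochastic factorizations, sandwiched simplices and the topology of the space of explanations.* Proc. R. Soc. Lond. A, Vol. 459, pp. 2821–2845.

Nguyen Q. (2021): *A note on connectivity of sublevel sets in deep learning.* arXiv:2101.08576.

Quillen D. (1978): *Homotopy properties of the poset of nontrivial p-subgroups of a group.* Adv. Math., Vol. 28, pp. 101–128.

Shaked-Monderer N. (2020): *On the number of CP factorizations of a completely positive matrix.* arXiv:2009.12290.

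Shitov Y. (2016): *A universality theorem for nonnegative matrix factorizations.* arXiv:1606.09068.

Smale S. (1957): *A Vietoris mapping theorem for homotopy.* Proc. Amer. Math. Soc., Vol. 8, pp. 604–610.

Venturi L., Bandeira A.S. and Bruna J. (2019): *Spurious valleys in one-hidden-layer neural network optimization landscapes.* J. Mach. Learn. Res., Vol. 20, No. 133, pp. 1–34.
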